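Claude

*Autonomous unpublished manuscript*

УДК 519.21

MSC 90C15, 60G60, 37A30

## ON ONE-SIDED DEVIATIONS OF EMPIRICAL MEANS OVER BOXES AND EXACT SOLUTIONS OF STOCHASTIC PROGRAMMING PROBLEMS

**ABSTRACT.** Convex stochastic programs are observed through a strictly homogeneous ergodic random field. A sharp minimum is known to make the empirical solution eventually exact, and we ask whether the converse holds. Let the parameter be continuous, and let the windows be dilates of a convex corner, that is, a convex body in the positive orthant closed under decreasing coordinates. For problems in which the derivative of the cost at the solution does not vanish almost surely in any tangent direction, the converse holds if and only if the window is a box. The positive part rests on an inequality for all integrable homogeneous ergodic fields on $\mathbb Z^d$ or $\mathbb R^d$: downward deviations of the means over growing cubes control their deviations in both directions. For every convex corner other than a box, we construct a bounded centred mixing field whose integrals over the dilates tend to $+\infty$ almost surely.

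**KEYWORDS:** stochastic programming, sharp minimum, homogeneous field, one-sided deviations, observation window.

#### INTRODUCTION

The empirical means method replaces an expected cost $F$ by a sample average. Suppose that the cost is convex and its minimum is *sharp*:

$$F(x)\ge F(x_0)+c|x-x_0|,\qquad x\in X,\quad c>0. \tag{1}$$

Then, from some random sample size on, the method returns $x_0$ itself. See [1] for independent observations and [2] for recent extensions. Knopov and Kasitskaya [3] treat strongly mixing sequences and indicate analogues for fields observed on rectangles. We ask whether their conclusion forces (1), and whether the rectangular shape matters.

In a direction where $F$ has zero derivative, the empirical derivative is the mean of a centred field, and exactness keeps this mean nonnegative. Such behaviour is understood for sequences. Centred stationary ergodic sums cannot tend to $+\infty$ (Kesten [4]) or be eventually positive on a set of positive probability (Halász [5]). Cuny and Derriennic [6] extend this to symmetric intervals. Mondal, Rosenblatt and Wierdl [7] describe when the sums can be eventually nonnegative. All these results concern one-dimensional time. For cubes in dimension $d\ge2$, Halász's statement is false; see (10) below.

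Theorem 2 gives a quantitative substitute for cubes in every dimension, with no mixing assumption. It is derived from a deterministic inequality, Theorem 1. Theorem 3 shows that Kesten's statement fails for every convex corner other than a box. Theorem 4 answers the question about stochastic programs.

#### 1. SUMS OF A SIGNED FUNCTION OVER CUBES

In Sections 1 and 2, $C$ denotes constants depending only on $d$. In this section intervals consist of integers. A *rectangle* is a set $R=\prod_j[a_j,b_j)$ with $a_j<b_j$, and $a$ is its *base*. A *cube* is a rectangle with equal sides. For $f:\mathbb Z^d\to\mathbb R$ put $S(R)=\sum_{x\in R}f(x)$.

**Theorem 1.** *Let $f$ have finite support, and let the set $B$ of bases of cubes $Q$ with $S(Q)<0$ be finite. Then there is a set $B^*$ such that*

$$|B^*|\le C|B|,\qquad \sum_{x\notin B^*}|f(x)|\le C\sum_x f(x). \tag{2}$$

We first show that cubes control the size of sums over rectangles (Lemmas 1–3). We then show that, where $B$ is sparse, most rectangles have almost nonnegative sums (Lemmas 4 and 5). Finally we partition the support into such rectangles. Lemma 2 is an equal-step relative of the Whitney inequalities in [8], and Lemma 3 is in the spirit of direct sum testing [9].

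The *vertices* of a pair $(x,y)$ are the points $(x_I,y_{I^c})$, $I\subset\{1,\dots,d\}$. Put

$$\square G(x,y)=\sum_I(-1)^{|I|}G(x_I,y_{I^c}),\qquad \square G(R)=\square G(a,b),\qquad G_o(y)=\square G(o,y).$$

A rectangle *lies in* a set if the vertices of $(a,b)$ do. The quantity $\square G(R)$ is additive under subdivision. Let $\mathcal N$ be the space of sums of functions, each independent of some coordinate. Then $\square$ annihilates $\mathcal N$ and $G-G_o\in\mathcal N$, so $\square G_o=\square G$.

**Lemma 1.** *Let $\mathfrak I\subset\mathbb C[y_j,z_{jl}:1\le j,l\le d]$ be the ideal generated by*

$$P_c=\prod_j(1-y_jw_j(c)),\qquad w_j(c)=\prod_l z_{jl}^{c_l},\qquad c\in\{1,2,\dots\}^d.$$

*There are positive integers $k,M$ such that, for every $U\subset\{1,\dots,d\}$,*

$$\prod_{j\in U}(1-z_{jj}^M)^k\prod_{j\notin U}(1-y_j)\in\mathfrak I.$$

*Proof.* Put $L=(d+1)2^d+d$, $M=d!\,L!$ and $\varphi=\prod_{j\notin U}(1-y_j)$. Let $\chi$ be a point at which $z_{jj}^M\ne1$ for all $j\in U$. By the Nullstellensatz, applied to $\{q:q\varphi\in\mathfrak I\}$, it suffices to prove $\varphi\in\mathfrak I_\chi$. Here $\mathfrak I_\chi$ is the ideal obtained by inverting all polynomials that do not vanish at $\chi$.

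Fix $j\in U$ and all coordinates of $c$ except $c_j$. At most one $c_j\in[1,d+1]$ gives $w_j(c)^{L!}=1$ at $\chi$, since two would give $z_{jj}^M=1$. Hence some $c\in[1,d+1]^d$ avoids all these equalities. Write $w_j=w_j(c)$, so that $w_j(mc)=w_j^m$.

For $j\in U$, the factor $1-y_jw_j^m$ vanishes at $\chi$ for at most one $m\in[1,L]$. So there are $2^d$ consecutive $m\ge1$ for which all these factors are invertible. The factors with $w_j(\chi)=0$ are invertible too. Put $J=\{j\notin U:w_j(\chi)\ne0\}$. For these $m$,

$$a_m:=\prod_{j\in J}(1-y_jw_j^m)\in\mathfrak I_\chi.$$

The sequence $(a_m)$ satisfies the linear recurrence with characteristic polynomial $\prod_{I\subset J}(\zeta-\prod_{j\in I}w_j)$. Its order is at most $2^d$ and its constant term is invertible. Running it backwards gives $a_0\in\mathfrak I_\chi$, and $a_0$ divides $\varphi$. $\square$

**Lemma 2.** *Let $V=[0,\ell]^d$, $\ell\ge1$, and $G:V\to\mathbb R$. There is $C_1=C_1(d)$ such that, for integers $1\le t\le\ell/C_1$ and $h\in[1,t]^d$,*

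$$\sum_x|\square G(x,x+h)|\le\frac Ct\sum_{Q:\ \mathrm{side}(Q)\le C_1t}|\square G(Q)|. \tag{3}$$

*Moreover,*

$$\min_{g\in\mathcal N}\sum_V|G-g|\le\frac C\ell\sum_Q|\square G(Q)|. \tag{4}$$

*All rectangles and cubes in these sums lie in $V$.*

*Proof.* The norm of a polynomial will be the sum of the moduli of its coefficients. Increasing $t$ by a bounded factor, assume $t\equiv1\pmod{M\,k!}$. The polynomial

$$\beta(z)=\frac1t\sum_{s=0}^{t-1}(1-z^{Ms})^k$$

equals $1$ at every $t$-th root of unity other than $1$. Hence

$$1-z^{h_j}=(1-z^{h_j})\beta(z)+q_j(z)(1-z^t).$$

Division by $1-z^t$ shows that $q_j$ has degree at most $Ct$ and norm at most $C$.

Substitute for $z$ the unit shift $\tau_j$ in coordinate $j$, and multiply these identities. The term of the product indexed by $U$ is a polynomial of norm at most $C$ and degree at most $Ct$, times the average over $s\in[0,t)^d$ of

$$\prod_{j\in U}(1-\tau_j^{Ms_j})^k\prod_{j\notin U}(1-\tau_j^t).$$

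Apply Lemma 1 with $y_j=\tau_j^t$ and $z_{jl}=\tau_j^{s_l}$. Only a fixed finite set of vectors $c$ is involved, and $P_c$ becomes $\prod_j(1-\tau_j^n)$ with $n=t+c\cdot s$. For each $c$, a given $n$ arises from at most $t^{d-1}$ vectors $s$. Therefore

$$\prod_j(1-\tau_j^{h_j})=\sum_{1\le n\le Ct}\nu_n(\tau)\prod_j(1-\tau_j^n),$$

where $\nu_n$ has degree at most $Ct$ and norm at most $C/t$.

Apply this to $G$ at the points $x$ with all $x_j\le\ell/2$. For large $C_1$ only points of $V$ occur, and summation gives (3) for these $x$. Coordinate reflections of $V$ cover the remaining rectangles.

For (4), take $t=\lfloor\ell/C_1\rfloor$ and cut each rectangle into at most $C$ rectangles with sides at most $t$, using the same pattern for all its translates. If $\ell<C_1$, cut it into unit cubes instead. This gives

$$\sum_{o,y\in V}|G_o(y)|\le C\ell^{d-1}\sum_Q|\square G(Q)|.$$

It remains to choose the best $o$. $\square$

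An *$r$-flat* is a set $\mathbb Z^d\cap(y+\Pi)$, where $y\in\mathbb Z^d$ and $\Pi$ is an $r$-dimensional subspace spanned by a subset of $\{-2,\dots,2\}^d$. There are finitely many such $\Pi$, and points are $0$-flats. An $r$-flat has at most $(\ell+1)^r$ points in $[0,\ell]^d$.

**Lemma 3.** *For every $p>0$ there are $p'>0$ and $C_p$, depending only on $p$ and $d$, with the following property. If $\Lambda\ge0$ and $|\square G(Q)|>\Lambda$ for at most $p'\ell^{d+1}$ cubes in $V=[0,\ell]^d$, then $|\square G(x,y)|>C_p\Lambda$ for at most $p\ell^{2d}$ pairs in $V$.*

*Proof.* Call these cubes *large*. Fix a small $\theta=\theta(d)$. Let $Z$ be the set of points that are vertices of more than $\theta\ell$ large cubes. Call an $r$-flat *heavy* if it contains at least $(\theta\ell)^r$ points of $Z$. Let $Y$ consist of the points of $V$ on no heavy flat. Parallel flats are disjoint, so

$$|V\setminus Y|\le C\theta^{-d}|Z|\le C\theta^{-d-1}p'\ell^d.$$

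Take $y\in Y$, a nonzero $v\in\{-1,0,1\}^d$, and $\Pi$ of dimension $r$. If $v\in\Pi$, none of the flats through $y+nv$ parallel to $\Pi$ is heavy. Otherwise these flats are disjoint and lie in an $(r+1)$-flat through $y$, so fewer than $\theta\ell$ of them are heavy. Also $y\notin Z$. Thus $y$ is a vertex of at most $C\theta\ell$ cubes that are large or have a vertex outside $Y$.

Choose $g\in\mathcal N$ minimizing $\rho=\sum_Y|G-g|$, and put $H=(G-g)1_Y$. The $\ell^1(V)$-distance from $H$ to $\mathcal N$ is at least $\rho$. So (4) gives

$$\rho\le C\ell^{-1}(\ell^{d+1}\Lambda+\theta\ell\rho).$$

For small $\theta$ this yields $\rho\le C\ell^d\Lambda$. Consequently $|G-g|\le\Lambda/p'$ outside a set of at most $Cp'\ell^d$ points. At most $Cp'\ell^{2d}$ pairs have a vertex in that set. Take $p'=p/C$. $\square$

Put $V_r=[-2\cdot5^r\ell,\,2\cdot5^r\ell]^d$ for $0\le r\le d$.

**Lemma 4.** *There is $p_0=p_0(d)\in(0,1)$ with the following property. Let $G:V_d\to\mathbb R$ and $\Lambda\ge0$, and suppose that*

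1. *$|\square G(x,y)|>\Lambda$ for at most $p_0\ell^{2d}$ pairs in $V_d$;*
2. *the bases of all cubes in $V_d$ with $\square G(Q)<0$ belong to a set $B\subset V_d$ with $|B|\le\varepsilon\ell^d$.*

*Then there is $Z\subset V_0$ with $|Z|\le C\varepsilon\ell^d$ such that $|\square G(x,y)|\le C\Lambda$ whenever all vertices of $(x,y)$ are in $V_0\setminus Z$.*

*Proof.* We shall choose $1/2=\pi_0\ge\pi_1\ge\dots\ge\pi_d=p_0$ in this order, and then $c_d=1,c_{d-1},\dots,c_0$. All depend only on $d$.

Let $Z$ consist of the points of $V_0$ that lie, for some $r$, on an $r$-flat containing more than $p_0\ell^r$ points of $B$. Then $|Z|\le C\varepsilon\ell^d$. Fix $z\in V_0\setminus Z$. We prove by downward induction that every $r$-flat $\Phi\ni z$ satisfies

$$\#\{(o,y)\in V_0\times(\Phi\cap V_r):|G_o(y)|>c_r\Lambda\}\le\pi_r\ell^{d+r}. \tag{5}$$

For $r=d$ this follows from assumption 1. Let $r<d$, and let $\Phi$ have direction $\Pi$. Consider the triples

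$$(o,y,n)\in V_0\times(\Phi\cap V_r)\times[1,4\cdot5^r\ell].$$

Call a triple *regular* if, for every $v\in\{-2,\dots,2\}^d$, we have $y+nv\notin B$ and, when $v\notin\Pi$, also $|G_o(y+nv)|\le c_{r+1}\Lambda$.

All these points $y+nv$ are in $V_{r+1}$. If $v\notin\Pi$, the map $(y,n)\mapsto y+nv$ is injective into an $(r+1)$-flat through $z$. If $v\in\Pi$, it is injective into $\Phi$ for each $n$. By the induction hypothesis and $z\notin Z$, at most $C\pi_{r+1}\ell^{d+r+1}$ triples are irregular.

Let $U=\{j:e_j\in\Pi\}$. Choose a linear form $\phi$ that vanishes on $\Pi$ and on no other vector of $\{-2,\dots,2\}^d$. For $j\notin U$ choose $b_j=\pm e_j$ with $\phi(b_j)>0$. Let $J$ be the set of $j\notin U$ minimizing $\phi(b_j)$, and fix $i\in J$.

For a regular triple, let $D(w)$ be the mixed forward difference of $G_o$ at $w$, with step $n$, in the coordinates $U$. If $U$ is empty, $D=G_o$. The cube $Q_w$ with vertex $w$ and edges $ne_j$ ($j\in U$), $nb_j$ ($j\notin U$) satisfies

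$$\square G(Q_w)=\sigma\sum_{I\subset U^c}(-1)^{|I|}D\Big(w+n\sum_{j\in I}b_j\Big),$$

where the sign $\sigma$ does not depend on $w$.

Take $w=y+n(b_j-b_i)$ with $j\in J$. Regularity gives $\square G(Q_w)\ge0$, and only the term $I=\emptyset$ involves points of $\Phi$. Hence

$$\sigma D(y+n(b_j-b_i))\ge-2^dc_{r+1}\Lambda.$$

Now take $w=y-nb_i$. Again $\square G(Q_w)\ge0$, and exactly the terms $I=\{j\}$, $j\in J$, involve points of $\Phi$. Hence

$$\sum_{j\in J}\sigma D(y+n(b_j-b_i))\le2^dc_{r+1}\Lambda.$$

Together these inequalities give

$$|D(y)|\le\Lambda':=d\,2^dc_{r+1}\Lambda. \tag{6}$$

If $U=\emptyset$, each pair with $|G_o(y)|>\Lambda'$ gives at least $\ell$ irregular triples. So (5) follows for small $\pi_{r+1}$.

Suppose $u=|U|>0$. Fix $o_{U^c}$ and $y_{U^c}$. Taking the mixed difference of $G$ between them leaves a function $\Gamma$ of the coordinates $U$, defined on a $u$-dimensional box of side $4\cdot5^r\ell$. There are at most $C\ell^{d+r-2u}$ such functions, and

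$$G_o(y)=\square\Gamma(o_U,y_U),\qquad D(y)=\square\Gamma(y_U,y_U+(n,\dots,n)).$$

By (6), each cube with $|\square\Gamma|>\Lambda'$ gives at least $\ell^u$ irregular triples, one for each $o_U$. Thus at most $C(\pi_{r+1}/p')\ell^{d+r-2u}$ of the functions have more than $p'\ell^{u+1}$ such cubes. Apply Lemma 3 in dimension $u$ to the others. With $c_r\Lambda\ge C_p\Lambda'$, the left side of (5) is at most

$$C(p+\pi_{r+1}/p')\ell^{d+r}.$$

Choosing first $p$ and then $\pi_{r+1}$ proves (5).

For $r=0$, (5) says that $|G_o(z)|\le c_0\Lambda$ for all but $\ell^d/2$ points $o\in V_0$. Any $2^d$ points of $V_0\setminus Z$ therefore admit a common such $o$. Since $\square G=\square G_o$, the lemma follows. $\square$

**Lemma 5.** *For every $\delta>0$ there is $\varepsilon=\varepsilon(\delta,d)>0$ such that, under the assumptions of Lemma 4, at most $\delta\ell^{2d}$ rectangles in $V_0$ satisfy $\square G(R)<-\delta\Lambda$.*

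*Proof.* If $\varepsilon\ell^d<1$, then $B$ is empty, and cutting into unit cubes gives $\square G(R)\ge0$ for every $R$. So assume $\varepsilon\ell^d\ge1$. Put $\gamma=\varepsilon^{1/(d+2)}$ and $t=\lceil\gamma\ell\rceil\le2\gamma\ell$.

By averaging, choose $o\in V_0$ such that the pair $(o,y)$ has a vertex in $Z$ for at most $2^d|Z|$ points $y\in V_0$. Put $H=0$ at those points and $H=G_o$ elsewhere in $V_0$. Then $|H|\le C\Lambda$. Moreover, $\square H=\square G$ on all but $C\varepsilon\ell^{2d}$ rectangles, and $\square H\ge0$ on all but $C\varepsilon\ell^{d+1}$ cubes.

The cubes of side $n$ split into at most $n^d$ families, each tiling a rectangle. So the sum of $\square H$ over all of them is at most $Cn^d\Lambda$. Now (3) gives

$$\sum_x|\square H(x,x+h)|\le C\Lambda(t^d+\varepsilon\ell^{d+1}/t),\qquad h\in[1,t]^d.$$

Choose $s\in(t/2,t]$ for which at most $C\varepsilon\ell^{d+1}/t$ cubes of side $s$ have $\square H<0$. Cut each rectangle, starting from its base, into at most $C\gamma^{-d}$ cubes of side $s$ and at most $C\gamma^{1-d}$ remaining rectangles with sides at most $s$. Summing over positions and then over side lengths gives

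$$\sum_R(\square H(R))^-\le C\Lambda\ell^{2d}(\gamma+\varepsilon\gamma^{-d-1})\le C\gamma\Lambda\ell^{2d}.$$

For $\Lambda>0$, Markov's inequality finishes the proof. For $\Lambda=0$ we have $H=0$. $\square$

*Proof of Theorem 1.* Put $G(y)=\sum_{x:\,x_j<y_j\ \forall j}f(x)$, so that $\square G(R)=S(R)$. A small $\delta=\delta(d)$ will be chosen below, and $\varepsilon$ is given by Lemma 5.

*Step 1: a Whitney decomposition.* For a dyadic cube $W=a+[0,\ell)^d$, with $\ell=\ell(W)$, put $W^*=a+V_d$. Call $W$ *crowded* if $|B\cap W^*|>\varepsilon\ell^d$. There are finitely many crowded cubes. Using the maximum norm and $\kappa=5^{-d}/8$, define the bounded $\kappa$-Lipschitz function

$$r(x)=\max\Big\{1,\ \max_{D\text{ crowded}}\big(4\ell(D)-\kappa\operatorname{dist}(x,D)\big)\Big\}.$$

The maximal dyadic cubes $W$ with $\ell(W)\le\min_Wr$ partition $\mathbb Z^d$. The parent of such a cube contains a point where $r<2\ell(W)$, so

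$$\ell(W)/2\le r\le5\ell(W)/2\quad\text{on }W^*.$$

In particular $W$ is not crowded. Call cubes $W,W'$ of the partition *neighbours* if $W^*\cap W'^*\ne\emptyset$. Their sides then differ by a factor of at most $5$. Each cube has at most $C$ neighbours, with $C$ independent of $\delta$.

Let $B^*$ be the union of the non-unit cubes of the partition. Every $x\in B^*$ is within distance $4\ell(D)/\kappa$ of a crowded cube $D$. So the centred maximal function of $1_B$ is at least $\varepsilon/C$ at $x$. The Hardy–Littlewood weak type inequality [10] gives $|B^*|\le C|B|/\varepsilon$.

Let $\Lambda_W$ be the $\lceil p_0\ell^{2d}\rceil$-th largest of the numbers $|\square G(x,y)|$, $x,y\in W^*$. Lemma 5 applies in $W^*$ with $\Lambda=\Lambda_W$. For a unit cube $W=\{x\}$, the number $\Lambda_W$ is the maximum, so $\Lambda_W\ge|f(x)|$. Keep only the finitely many $W$ for which $W^*$ meets the support of $f$. It remains to prove

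$$\sum_W\Lambda_W\le C\sum_xf(x). \tag{7}$$

*Step 2: random rectangles.* For each $W$ make the following choices, all independently.

- Choose a pair in $W^*$ uniformly among those with $|\square G|\ge\Lambda_W$. Let $R'_W$ be the possibly empty rectangle it spans.
- Choose a rectangle $R_W\supset W$ whose $j$-th endpoints are uniform on $[a_j-\ell,a_j)$ and $[a_j+\ell,a_j+2\ell)$.

Call the $4d$ chosen coordinates the *marks* of $W$. Any $m$ of them take prescribed values with probability at most $C\ell^{-m}$.

Cut $R_W$ by the coordinate hyperplanes through the marks of all neighbours of $W$, including $W$ itself. This gives at most $C$ pieces, all lying in $a+V_0$. Each piece is specified by $2d$ distinct marks. Hence a given rectangle is a piece with probability at most $C\ell^{-2d}$. By Lemma 5, the event that some piece $P$ of $R_W$ has $S(P)<-\delta\Lambda_W$ has probability at most $C\delta$.

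This event depends only on the marks of the neighbours of $W$. The Lovász local lemma [11] states that finitely many events can be avoided simultaneously if each is independent of the family of all but $\Delta$ others and has probability at most $1/(e(\Delta+1))$. Here $\Delta\le C$. For small $\delta$ we can therefore fix marks for which none of these events occurs.

*Step 3: summation.* Each piece is contained in, or disjoint from, each $R_W$ and each $R'_W$. Order the cubes, and discard a piece of $R_W$ if it is contained in $R_{W'}$ for an earlier $W'$. The remaining pieces partition a set containing the support of $f$. Thus

$$\sum_PS(P)=\sum_xf(x),\qquad\sum_PS(P)^-\le C\delta\sum_W\Lambda_W.$$

Also $\Lambda_W\le|S(R'_W)|\le\sum_{P\subset R'_W}|S(P)|$, and each piece is contained in at most $C$ rectangles $R'_W$. Consequently

$$\sum_W\Lambda_W\le C\sum_P|S(P)|\le C\sum_xf(x)+C\delta\sum_W\Lambda_W.$$

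For small $\delta$ this gives (7). $\square$

#### 2. DEVIATIONS OF EMPIRICAL MEANS FOR A HOMOGENEOUS RANDOM FIELD

Let $\eta$ be a real, strictly homogeneous, ergodic field on $\mathbb Z^d$ or $\mathbb R^d$, measurable in the latter case. Assume $E|\eta(0)|<\infty$ and put $m=E\eta(0)$. Let $A_T$ be the mean of $\eta$ over $[0,T)^d$. For a discrete parameter, $T$ and $N$ below are integers.

**Theorem 2.** *For all $N>0$, $\lambda\ge0$ and $u>0$,*

$$P\{|A_N-m|>u\}\le C\Big(P\Big\{\inf_{T\ge N}A_T<m-\lambda\Big\}+\frac\lambda u\Big). \tag{8}$$

*Furthermore,*

$$P\{A_T<m\text{ for arbitrarily large }T\}\ge C^{-1}P\{\eta(0)\ne m\}. \tag{9}$$

*Proof.* Assume $m=0$. For (8) it suffices to take $0<\lambda\le u/2$: larger $\lambda$ is trivial, and $\lambda=0$ follows by a limit. We transfer Theorem 1 in the manner of Calderón [12].

Let $Y_x$, $x\in\mathbb Z^d$, be the mean of $\eta$ over $Nx+[0,N)^d$. Let $M_L$ be the maximum of $|\sum_RY_x|$ over rectangles $R\subset[0,L)^d$. Every such rectangle is a union of cubes from the grid of side $k$ and at most $2dkL^{d-1}$ further points. Hence, for any $a>0$,

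$$L^{-d}EM_L\le E|A_{kN}|+E|Y_0|1_{\{|Y_0|>a\}}+2dak/L.$$

The mean ergodic theorem gives $EM_L=o(L^d)$.

Fix $\gamma\in(0,1)$ and put $l=\lceil\gamma L\rceil$. The event $M_L\le\lambda l^d$ has probability tending to one. On this event consider

$$f=Y1_{[0,L)^d}+\lambda1_{[-l,L+l)^d}.$$

A cube missing $[0,L)^d$ has nonnegative sum. So does a cube of side at least $l$ that meets $[0,L)^d$, since it contains at least $l^d$ points of the larger box.

Thus, apart from at most $ClL^{d-1}$ points near the boundary, $B$ consists of points of $[0,L)^d$ that are bases of cubes on which the mean of $Y$ is below $-\lambda$. A given point has this property with probability at most $P\{\inf_{T\ge N}A_T<-\lambda\}$. Also $\sum f\le C\lambda L^d$. By (2),

$$\#\{x\in[0,L)^d:|Y_x|>u\}\le\#\{x:|f(x)|>u/2\}\le C|B|+C\lambda L^d/u.$$

Take expectations, divide by $L^d$, and let $L\to\infty$ and then $\gamma\to0$. This proves (8).

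Put $q(N)=P\{\inf_{T\ge N}A_T<0\}$, which decreases to the left side of (9). By (8), $P\{A_T\ne0\}\le Cq(N)$ for $T\ge N$.

The integral or sum of $\eta$ over $x+[0,T)^d$ equals $\prod_j(\tau_j^T-1)G(x)$, where $G$ is a mixed primitive of $\eta$ and $\tau_j^T$ is the shift by $Te_j$. For fixed $s>0$, the operators $\prod_j(\tau_j^{s+kN}-1)$, $k\ge0$, satisfy the recurrence with characteristic polynomial $\prod_I(\zeta-\prod_{j\in I}\tau_j^N)$. Its constant term is a shift, up to sign. So $A_s$ is a linear combination of at most $C$ translates of $A_{s+N},\dots,A_{s+2^dN}$, and

$$P\{A_s\ne0\}\le Cq(N).$$

Let $N\to\infty$. In the discrete case take $s=1$. In the continuous case let $s\to0$; then $A_s\to\eta(0)$ in probability, by Lebesgue differentiation and homogeneity. $\square$

For example, let $r_T>0$ be nonincreasing, and suppose that $(A_T-m)^-=O(r_T)$ almost surely. Taking $\lambda=ar_N$ and $u=a^2r_N$ in (8), with $a$ large, shows that $A_T-m=O(r_T)$ in probability. A one-sided rate thus implies the same two-sided rate in probability.

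For $d\ge2$, the probability in (9) need not be one, even if $\eta(0)$ has no atoms. On $\mathbb Z^d$ take $\eta(x)=\cos2\pi(\vartheta+\alpha(x_1-x_2))$, with $\vartheta$ uniform on $[0,1]$ and $\alpha$ irrational. Then

$$A_n=\eta(0)\,\frac{\sin^2\pi n\alpha}{n^2\sin^2\pi\alpha}, \tag{10}$$

so with probability $1/2$ all the means are positive.

#### 3. OBSERVATION WINDOWS OTHER THAN BOXES

From now on intervals are real. A *convex corner* is a compact convex set $K\subset[0,\infty)^d$ with nonempty interior such that $t\in K$ and $0\le s\le t$ (coordinatewise) imply $s\in K$. Examples are the boxes $\prod_j[0,a_j]$, the standard simplex and the positive part of a ball.

**Theorem 3.** *If the convex corner $K$ is not a box, there is a bounded, centred, strictly homogeneous, mixing field $\eta$ on $\mathbb R^d$ with continuous trajectories such that*

$$T^{1-d}\int_{TK}\eta(t)\,dt\to+\infty\quad\text{almost surely as }T\to\infty.$$

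*Proof.* Constants here may depend on $K$. Let $a_j=\max_Kt_j$. The sections $K\cap\{t_j=r\}$, viewed in $\mathbb R^{d-1}$, decrease with $r$. If their volume is constant on $[0,a_j)$, they coincide. If this held for every $j$, then $K$ would be a box. So assume that for $j=1$ the volume $\sigma(r)$ is not constant on $[0,a_1)$.

By the Brunn–Minkowski inequality, $\sigma^{1/(d-1)}$ is concave. Hence $-\sigma'\ge\kappa>0$ almost everywhere on some $[b,b']\subset(0,a_1)$. Write

$$K=\{(r,s):s\in K_0,\ 0\le r\le\phi(s)\}.$$

Since $\sigma(r)=|\{\phi\ge r\}|$, the image of Lebesgue measure under $\phi$ dominates $\kappa\,dr$ on $[b,b']$.

Take independent Poisson processes in $\mathbb R^d$ with intensities $2^{-k}$, $k\ge1$. Let $\gamma_k$ be the indicator of the unit neighbourhood of the $k$-th process, convolved with a fixed smooth probability density supported in the unit ball. This field is homogeneous and finitely dependent, and

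$$0\le\gamma_k\le1,\quad|\nabla\gamma_k|\le C,\quad E\gamma_k(0)\ge2^{-k}/C,\quad P\{\gamma_k(0)\ne0\}\le C2^{-k}.$$

With $L_k$ to be chosen, put

$$g_k(r,s)=2^k\gamma_k(r/4^k,s/L_k),\qquad\eta=\sum_k\partial_rg_k.$$

As $|\partial_rg_k|\le C2^{-k}$, the field $\eta$ is bounded, continuous and centred. It is mixing, being a factor of a product of mixing systems. The quantity in the theorem equals $\sum_kI_k(T)$, where

$$I_k(T)=\int_{K_0}\big[g_k(T\phi(s),Ts)-g_k(0,Ts)\big]ds,\qquad|I_k(T)|\le C2^k.$$

The variables

$$J_k(T)=\int_{K_0}g_k(T\phi(s),0)\,ds\ge\kappa\int_b^{b'}g_k(Tr,0)\,dr\ge0$$

do not depend on $L_k$. By the ergodic theorem, $\liminf_TJ_k(T)\ge2c_0$ almost surely, with $c_0>0$ independent of $k$. Choose $T_k$ such that $P\{\inf_{T\ge T_k}J_k(T)<c_0\}\le2^{-k}$. Then choose $M_j\uparrow\infty$ with $M_j\ge T_k$ for all $k\le j+4^j$, and put $L_k=4^kM_k$. The gradient bound gives

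$$I_k(T)\ge J_k(T)-|K_0|g_k(0,0)-C2^{-k},\qquad T\le M_k.$$

By the Borel–Cantelli lemma, almost surely, for all large $k$, we have $g_k(0,0)=0$ and $J_k\ge c_0$ on $[T_k,\infty)$. For large $j$ and $M_j\le T<M_{j+1}$, separate the terms $k\le j$, $j<k\le j+4^j$ and $k>j+4^j$. This gives

$$\sum_kI_k(T)\ge-C2^j+c_04^j-C\to+\infty.\qquad\square$$

#### 4. STOCHASTIC PROGRAMMING PROBLEMS FOR RANDOM FIELDS

Let $\xi(t)$, $t\in\mathbb R^d$, be a measurable, strictly homogeneous, ergodic field, and let $X\subset\mathbb R^l$ be compact and convex. Let $h(x,y)$ be finite and convex in $x\in\mathbb R^l$ and measurable in $y$, with $E|h(x,\xi(0))|<\infty$ for all $x$. For a convex corner $K$ put

$$F(x)=Eh(x,\xi(0)),\qquad F_T(x)=\frac1{|TK|}\int_{TK}h(x,\xi(t))\,dt.$$

Let $x_0$ minimize $F$ on $X$. Denote by $\mathcal T$ the set of unit vectors of the closed tangent cone to $X$ at $x_0$. Let $h'(v,y)$ be the derivative of $h(\cdot,y)$ at $x_0$ in direction $v$.

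Call the problem *nondegenerate* if $P\{h'(v,\xi(0))\ne0\}>0$ for every $v\in\mathcal T$. This excludes cases such as $h(x,y)=|x-x_0|^2$, where no estimation is needed. Call it *exactly solvable* if, almost surely, $x_0$ minimizes $F_T$ on $X$ for all large $T$.

**Theorem 4.**

1. *If $K$ is a box, a nondegenerate problem is exactly solvable if and only if (1) holds. Moreover, for any problem and any $v\in\mathcal T$ with $F'(x_0;v)=0$,*

$$P\{x_0\notin\operatorname{argmin}_XF_T\text{ for arbitrarily large }T\}\ge c_d\,P\{h'(v,\xi(0))\ne0\}, \tag{11}$$

*where $c_d>0$ depends only on $d$. The same is true for fields on $\mathbb Z^d$ observed on cubes.*

2. *If the convex corner $K$ is not a box, there is a nondegenerate problem with a bounded, continuous, mixing field for which (1) fails, although almost surely $x_0$ is the unique minimum point of $F_T$ for all large $T$.*

*Proof.* By convexity, $h'(v,y)$ lies between $h(x_0,y)-h(x_0-v,y)$ and $h(x_0+v,y)-h(x_0,y)$. Dominated convergence shows that $F'(x_0;v)$ and $F_T'(x_0;v)$ are the expectation and the empirical mean of $h'(v,\xi(t))$. The function $F'(x_0;\cdot)$ is continuous and nonnegative on the compact set $\mathcal T$. Condition (1) holds exactly when it is positive there.

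Let $K$ be a box. A linear change of $t$ makes it the unit cube. Sufficiency of (1) is the known argument [1, 3]. By the ergodic theorem for cubes [13], almost surely $F_T'(x_0;v)\to F'(x_0;v)$ on a countable dense set of $v$. By convexity the convergence is uniform on $\mathcal T$. So $F_T'(x_0;\cdot)$ is eventually positive on $\mathcal T$, and $x_0$ is the unique minimum point.

If (1) fails, some $v\in\mathcal T$ has $F'(x_0;v)=0$. For any such $v$, the field $\eta(t)=h'(v,\xi(t))$ is centred, and $x_0$ does not minimize $F_T$ when $A_T<0$. Thus (9) gives (11). For a nondegenerate problem the right side of (11) is positive, which proves necessity. The discrete case is identical.

For part 2, let $\xi$ be the field of Theorem 3, $X=[0,1]$ and $h(x,y)=x^2+xy$. Then $F(x)=x^2$, so (1) fails at $x_0=0$. The problem is nondegenerate because $\xi$ is not identically zero. For large $T$ the coefficient of $x$ in $F_T$ is positive, so $0$ is the unique minimum point. $\square$

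#### FINAL CONCLUSIONS

For nondegenerate convex problems with a homogeneous ergodic field of continuous parameter, the sharp minimum assumption of [3] is necessary for exact solution on boxes. Boxes are the only convex corners with this property. On a triangle or a quarter disc, a centred mixing field can keep the empirical solution at a non-sharp minimum from some time on.

The best constant in (9) has not been determined; (10) shows that on $\mathbb Z^d$, $d\ge2$, it is at most $1/2$. The field of Theorem 3 is mixing in the ergodic-theoretic sense, and no strong mixing rate or hypermixing is claimed for it.
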